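# Polynomial-Time Maximization of the True AUC with $\widetilde O(n^{-2/3})$-Convergence Rate for Low-Noise Linear Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic AUC maximization is known to converge at rate $1/n$, up to logarithms, for a convex surrogate loss. We ask how fast the AUC itself can be maximized in polynomial time. We assume that each feature vector consists of $d$ integers of $b$ bits and that some linear scorer is Bayes optimal. The feature distribution and the monotone link are otherwise arbitrary and unknown. Under a low-noise condition with exponent $\alpha\in[0,1]$, we give a polynomial-time algorithm that returns a linear scorer with ranking regret $\widetilde O(n^{-(1+\alpha)/(2+\alpha)})$, where $\widetilde O$ hides a polynomial in $d$, $b$ and $\log n$. If halfspaces with Massart noise are hard to learn, then no polynomial-time algorithm has a better exponent. At $\alpha=1$ the best efficient rate is then $n^{-2/3}$, although exact empirical AUC maximization attains $\widetilde O(1/n)$. The upper bound extends to labels with three ordered values. Under the same hardness assumption, it fails for four.

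## 1. Introduction

The area under the ROC curve (AUC) is the probability that a scorer ranks a random positive example above a random negative one. Maximizing its empirical version over linear scorers is NP-hard (see Zhou & Skiena, 2023), so most algorithms minimize a convex surrogate. Ying et al. (2016) wrote the square surrogate as a saddle point problem. Liu et al. (2018) solved that problem at rate $1/n$, up to logarithms, without strong convexity.

These rates concern the surrogate. The square loss is consistent with AUC when it is minimized over all measurable functions (Gao et al., 2013). Its minimizer over linear functions need not maximize AUC, even if a linear scorer is optimal among all scorers. For the true AUC, Clémençon et al. (2008) proved rates close to $1/n$ under a mild noise condition, but their estimator is the exact empirical maximizer. The question that joins these two lines of work is whether **an efficient algorithm can attain the $1/n$ rate for the true AUC.**

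We answer this question for features of bounded precision, assuming that a linear scorer is Bayes optimal. The noise exponent $\alpha\in[0,1]$ limits how many pairs are nearly tied. The value $\alpha=0$ imposes no restriction, and $\alpha=1$ says that $\Pr(y=1\mid\mathbf x)$ has a bounded density down to resolution $1/n$. Within this setting, our contributions are as follows.

- We give a polynomial-time algorithm with regret $\widetilde O(n^{-(1+\alpha)/(2+\alpha)})$. It returns a linear scorer and does not need to know $\alpha$. It requires no margin, smoothness or tail condition. To our knowledge, this is the first efficient rate faster than $n^{-1/2}$ for an unknown link and an arbitrary feature distribution.
- Assuming that halfspaces with Massart noise are hard to learn, we show that this exponent is optimal in polynomial time, even for nonlinear scorers. At $\alpha=1$, efficient algorithms therefore stop at $n^{-2/3}$, while the data suffice for $1/n$.
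- Liu et al. (2018) raised the extension to labels with more than two values. We show that three values admit the same rate. With four values, under the same hardness assumption, the exponent is at most $\alpha/(2+\alpha)$. In particular, no polynomial rate is then possible without a noise condition.

The algorithm stores the sample, and its polynomial factors are large. The results concern the exponent of $n$.

## 2. Related Work

Online and stochastic AUC maximization was developed by Zhao et al. (2011), Gao et al. (2013), Ying et al. (2016) and Liu et al. (2018), and later by Natole et al. (2018) and Lei & Ying (2021). Their rates are for surrogate risks. Agarwal (2014) bounded ranking regret under low noise by the power $(1+\alpha)/(2+\alpha)$ of the regret in a strongly proper loss. For linear scorers, that bound vanishes only if the link of the loss is correctly specified.

Maximizing the empirical AUC is the maximum rank correlation method of Han (1987). Clémençon et al. (2008) showed that its variance is reduced by the U-statistic structure. Our noise condition is a finite-resolution form of theirs. Proposition 1 is their argument adapted to our setting, and we include it only to exhibit the gap.

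For binary labels, our model is the monotone single-index model. The efficient distribution-free algorithms of Kalai & Sastry (2009) and Kakade et al. (2011) need a Lipschitz link and bounded norms, and the latter has squared error of order $n^{-1/3}$. Wang et al. (2025) allow general monotone links for Gaussian features. For learning from pairwise comparisons, Ge et al. (2024) handle Tsybakov noise on well-behaved distributions.

Finally, we use several existing ideas. Outlier removal is due to Blum et al. (1998) and Dunagan & Vempala (2004). Cohen (1997) used the ellipsoid method with noisy labels, and Chen et al. (2020) obtained cuts by inverse-margin reweighting. Counting the possible scales of a bounded-precision linear function appears in Kane et al. (2017). Our lower bounds start from the hardness result of Diakonikolas et al. (2022) and use moment matching as in Lepski et al. (1999). The new ingredients are the multi-scale certificate of Lemma 3 and the two reductions of Section 5.

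## 3. Algorithm and Main Result

### 3.1. Preliminaries and Notations

We observe $n\ge4$ independent copies of $(\mathbf x,y)$, where $\mathbf x\in\mathbb Z^d$, $\|\mathbf x\|_\infty\le2^b$, and $y$ lies in a finite ordered set. For two independent examples, let
$$\rho(\mathbf x,\mathbf x')=\mathbb E[\operatorname{sign}(y-y')\mid\mathbf x,\mathbf x'].$$
The regret of a scorer $h$ is
$$\mathcal R(h)=\tfrac12\,\mathbb E\big[\,|\rho(\mathbf x,\mathbf x')|-\rho(\mathbf x,\mathbf x')\operatorname{sign}(h(\mathbf x)-h(\mathbf x'))\,\big].$$
A misordered pair costs $|\rho|$, and a tied pair costs $|\rho|/2$.

For $y\in\{0,1\}$, put $\eta(\mathbf x)=\Pr(y=1\mid\mathbf x)$ and $p=\Pr(y=1)$. Then $\rho(\mathbf x,\mathbf x')=\eta(\mathbf x)-\eta(\mathbf x')$. Counting ties as one half,
$$\sup_{h'}\mathrm{AUC}(h')-\mathrm{AUC}(h)=\frac{\mathcal R(h)}{2p(1-p)}.$$

**Assumption 1.** There is $\mathbf w_*$ such that, on the support, $\rho(\mathbf x,\mathbf x')>0$ implies $\mathbf w_*^\top\mathbf x>\mathbf w_*^\top\mathbf x'$.

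Equivalently, $\mathcal R(\mathbf w_*)=0$. By Cramer's rule, we may take $\mathbf w_*$ to be integral with entries of size $2^{O(d(b+\log d))}$.

Let $Q(t)=\max_{\mathbf x}\Pr_{\mathbf x'}(|\rho(\mathbf x,\mathbf x')|\le t)$, with the maximum over the support. The noise condition with parameters $(\alpha,B)$ is
$$Q(t)\le Bt^\alpha\qquad\text{for all }t\in[1/n,1].\tag{1}$$
A lower cutoff is needed because the support is finite. Throughout, $\widetilde O$ hides a polynomial in $d$, $b$, $\log n$ and $\log(1/\delta)$, where $\delta$ is the failure probability.

**Round sets.** For $S\subseteq[n]$, let $H^S$ be the orthogonal projection of $\mathbb R^S$ onto the affine functions of $(\mathbf x_i)_{i\in S}$. This is the hat matrix of least squares. Put
$$\beta=\big\lceil4(d+1)(d+2)\ln(2n(d+1)4^b)\big\rceil .$$
Call $S$ *round* if every diagonal entry of $H^S$ is at most $\beta/|S|$. Every entry then has absolute value at most $\beta/|S|$. Since $H^Sf=f$ for every affine $f$, a round set satisfies
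$$\max_{i\in S}|f(\mathbf x_i)|\le\frac{\beta}{|S|}\sum_{i\in S}|f(\mathbf x_i)|.\tag{2}$$

**Lemma 1** (outlier removal). *Every nonempty $S\subseteq[n]$ has a round subset of size at least $|S|/2$, which can be found in polynomial time.*

**Ellipsoid method.** The central-cut ellipsoid method (Grötschel et al., 1988, Theorem 3.2.1) proposes vectors $\mathbf w$. After each proposal it receives a vector $\mathbf g$ with $\mathbf g^\top\mathbf w\le0$. Suppose every such $\mathbf g$ has positive inner product with all points of a fixed ball of radius $r_0$, contained in the ball of radius $r_1$ about the origin. Then the number of rounds and the bit length of the proposals are polynomial in $d$, $\log r_1$ and $\log(1/r_0)$.

We use the ball of radius $r_0=1/(nd2^{b+3})$ about $\mathbf w_*$ and scale the proposals to integers. Let $\Lambda=\mathrm{poly}(d,b,\log n)$ exceed the number of rounds, and let it be large enough that $2^{b+1}\|\mathbf w\|_1<2^\Lambda$ for every proposal and for $\mathbf w_*$. The remaining parameters are all $\widetilde O(1)$:
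$$L=\lfloor\log_2n\rfloor+1,\qquad \ell=\lceil20(\Lambda d+\ln(n/\delta))\rceil,\qquad A_0=2\cdot10^4\beta\ell,$$
$$A_1=4\Lambda^2L^2A_0,\qquad \Omega=L(2^{16}\beta^3\Lambda L+1),\qquad K=8\Omega^2 .$$

### 3.2. Algorithm and its Convergence

We describe the algorithm for binary labels. A proposal $\mathbf w$ orders the sample by $t_i=\mathbf w^\top\mathbf x_i$. Ties are broken lexicographically in $\mathbf x_i$ and then by index. On distinct feature vectors, this is the strict order given by
$$\widehat{\mathbf w}=2^{(b+2)d}\,\mathbf w+(2^{(b+2)(d-1)},\dots,2^{b+2},1)^\top .$$
Write $C\prec C'$ if every index in $C$ precedes every index in $C'$. A *chain* is a family of sets totally ordered by $\prec$.

> **Algorithm 1** Main loop
> 1. Obtain a proposal $\mathbf w$ from the ellipsoid method and sort the sample.
> 2. Build a forest. Its roots are the sets returned by $\mathrm{Split}([n],m)$ for $m=1,2,4,\dots,2^L$. The children of a node $C$ with $|C|>1$ are the sets returned by $\mathrm{Split}(C,\lceil|C|/K\rceil)$.
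> 3. Run test (3) for all nodes $C\prec C'$ and all tilts $\varphi$ of $C$. If every test passes, **return** $\widehat{\mathbf w}$.
> 4. Otherwise take a failed test, give $\mathrm{Cut}(C,C',\varphi)$ to the ellipsoid method, and go to line 1. If the cut is zero or $\Lambda$ rounds have elapsed, return $\widehat{\mathbf w}$.

> **Algorithm 2** $\mathrm{Split}(S,m)$
> 1. Divide $S$ into consecutive blocks of $m$ indices. The last block may be shorter.
> 2. Apply Lemma 1 to each block. Output the resulting round sets and remove them from $S$.
> 3. Repeat until $S$ is empty.

Each pass of Split produces a chain and removes at least half of the remaining indices. So Split partitions $S$ into at most $L$ chains of round sets. Each set has size at most $m$, and all but at most $L$ have size at least $m/2$. The forest has at most $2n(L+1)$ nodes. Given $\mathbf w$, it does not depend on the labels.

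The *tilts* of a round set $C$ are the $2|C|$ weight vectors
$$\varphi_i=1\pm\frac{|C|H^C_{ki}-1}{4\beta}\quad(i\in C),\qquad\text{one pair for each }k\in C.$$
They have mean one and entries in $[1/2,3/2]$. For $S\subseteq C$ and $S'\subseteq C'$, define
$$\Gamma(S,S')=\frac1{|S||S'|}\sum_{i\in S}\sum_{j\in S'}\varphi_i(y_i-y_j),\qquad \varepsilon(S,S')=\min(|S|,|S'|)^{-1/2}.$$
The test passes if
$$\Gamma(C,C')\le A_1\,\varepsilon(C,C').\tag{3}$$
Thus the earlier set must not have significantly larger labels, even after it is reweighted in favor of its least-squares fit.

> **Algorithm 3** $\mathrm{Cut}(C,C',\varphi)$
> 1. Let $\theta_0=\max_{i\in C}t_i$. Group each of $C$ and $C'$ according to whether $|t_i-\theta_0|$ is $0$ or lies in $[1,2),[2,4),\dots$. Partition each group into round pieces with $\mathrm{Split}(\cdot,n)$.
> 2. Find pieces $S\subseteq C$ and $S'\subseteq C'$ with $\Gamma(S,S')>A_0\,\varepsilon(S,S')$.
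> 3. Put $a_i=\varphi_i/\sum_{k\in S}\varphi_k$ on $S$ and $a_i=1/|S'|$ on $S'$.
> 4. Let $G=\min_{S'}t-\max_St$, and let $\theta$ be the midpoint of this gap. Put $\omega_i=a_iG/|t_i-\theta|$ if $G>0$, and $\omega_i=a_i$ if $G=0$.
> 5. **Return** $\mathbf g=\sum_{i\in S\cup S'}\omega_i(y_i-\bar y_\omega)\mathbf x_i$, where $\bar y_\omega$ is the $\omega$-weighted mean label.

Line 2 always succeeds. There are at most $4\Lambda^2L^2=A_1/A_0$ pairs of pieces, and $|S||S'|\Gamma(S,S')$ is additive over them. Also, $|S||S'|\varepsilon(S,S')$ is nondecreasing in both sizes.

**Theorem 1.** *Suppose the features are $b$-bit integer vectors, the labels take at most three values, and Assumption 1 holds. There is an algorithm with running time $\mathrm{poly}(n,d,b,\log(1/\delta))$ that returns a linear scorer $\widehat{\mathbf w}$ with the following property. For every $\Delta\in(0,1]$, with probability at least $1-\delta$,*
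$$\mathcal R(\widehat{\mathbf w})\le\widetilde O\Big(\Delta\,Q(\Delta)+\frac1{n\Delta}\Big).$$
*The algorithm is given neither $\Delta$ nor $Q$.*

Taking $\Delta=n^{-1/(2+\alpha)}$ gives the rate.

**Corollary 1.** *If (1) holds in addition to the conditions of Theorem 1, then with probability at least $1-\delta$,*
$$\mathcal R(\widehat{\mathbf w})\le\widetilde O\big(B\,n^{-(1+\alpha)/(2+\alpha)}\big).$$

### 3.3. Limits of Polynomial Time

With unlimited computation, one can do better.

**Proposition 1.** *Suppose the features are $b$-bit integer vectors, the labels are binary, and Assumption 1 and (1) hold with $\alpha=1$. With probability at least $1-\delta$, every linear maximizer of the empirical AUC has regret $O(B(d^2b+\log(1/\delta))/n)$.*

A *$\zeta$-Massart instance* is a distribution of $(\mathbf z,\xi)$ with $\xi\in\{\pm1\}$, together with a halfspace $f$ such that $\Pr(\xi\ne f(\mathbf z)\mid\mathbf z)\le\zeta$.

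**Assumption 2** (Massart hardness). For every sufficiently small constant $\zeta>0$ there is a constant $\epsilon>0$ with the following property. No randomized $\mathrm{poly}(d,b)$-time algorithm, given samples and a fresh $\mathbf z$, predicts $f(\mathbf z)$ with error probability at most $\epsilon$ on all $\zeta$-Massart instances over $d$-dimensional $b$-bit integer vectors.

**Remark:** Diakonikolas et al. (2022) proved that, if Learning with Errors is subexponentially hard, no polynomial-time learner has label error below $c\zeta$ for a constant $c>0$, even when $f$ has label error $o(1)$. Their theorem is stated for real inputs. Assumption 2 is its finite-precision form.

An algorithm *attains exponent $r$* for a given $\alpha$ if it meets two requirements. First, it runs in time $\mathrm{poly}(n,d,b)$ and returns a scorer $h$, not necessarily linear, that can be evaluated in such time. Second, for some constant $A$, it guarantees $\mathbb E\mathcal R(h)\le A(db)^An^{-r}$ whenever Assumption 1 and (1) hold with $B=500$.

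**Theorem 2.** *Let $\alpha\in[0,1]$ and suppose Assumption 2 holds.*

*(a) For binary labels, no algorithm attains an exponent larger than $(1+\alpha)/(2+\alpha)$.*

*(b) For labels with four values, no algorithm attains an exponent larger than $\alpha/(2+\alpha)$.*

**Remark:** Corollary 1 with $\delta=1/n$ attains every exponent below $(1+\alpha)/(2+\alpha)$. So part (a) is tight for two and for three label values. We do not claim that part (b) is tight.

## 4. Convergence Analysis

Labels are binary unless stated otherwise. Put $\eta_i=\eta(\mathbf x_i)$ and $s_i=\mathbf w_*^\top\mathbf x_i$, so that $s_i\le s_j$ implies $\eta_i\le\eta_j$. For a set $C$, let $\bar\eta(C)$ and $\bar s(C)$ be the averages of $\eta_i$ and $s_i$ over $C$. Define
$$D(C)=\frac1{|C|}\sum_{i\in C}|\eta_i-\bar\eta(C)|,\qquad e(C)=\frac{2A_1}{\sqrt{|C|}}.$$

The proof rests on two lemmas. The first describes the order at which the algorithm stops.

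**Lemma 2.** *With probability at least $1-\delta/3$, Algorithm 1 returns at line 3, and all nodes $C\prec C'$ of its final forest satisfy*
$$\bar\eta(C')-\bar\eta(C)\ge\frac{D(C)}{16\beta}-e(C)-e(C').\tag{4}$$

The second lemma is deterministic. It shows that (4) certifies a nearly optimal order.

**Lemma 3.** *Suppose (4) holds for all nodes $C\prec C'$. Suppose also that, for each $i$, at most $k$ indices $j$ satisfy $|\eta_i-\eta_j|\le\Delta$. Then*
$$\sum_{i\prec j}(\eta_i-\eta_j)_+\le\widetilde O\big(n(\sqrt k+1/\Delta)\big).$$

**Remark:** A node of size $m$ can hide errors of total size about $\sqrt m$ from the tests. Summing this over all $n/m$ nodes would lose the fast rate. The proof shows that, at a suitable $m$, only $\widetilde O(1)$ roots contribute any error at a given threshold.

*Proof of Theorem 1.* A sum of independent Bernoulli variables with mean $\mu$ exceeds $2\mu+\ell$ with probability at most $e^{-\ell}$. So with probability $1-\delta/3$, the second hypothesis of Lemma 3 holds with $k=2nQ(\Delta)+\ell+1$.

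For a fixed proposal, $U=\binom n2^{-1}\sum_{i\prec j}(\eta_i-\eta_j)_+$ is a U-statistic with kernel in $[0,1]$ and mean $\mathcal R(\widehat{\mathbf w})$. It obeys the Chernoff bounds for an average of $\lfloor n/2\rfloor$ independent terms (Hoeffding, 1963). Hence
$$\Pr\big(U\le\mathcal R(\widehat{\mathbf w})/2\big)\le\exp\big(-\lfloor n/2\rfloor\mathcal R(\widehat{\mathbf w})/8\big).$$
There are at most $2^{\Lambda d}$ possible proposals. With probability $1-\delta/3$, all of them satisfy $\mathcal R(\widehat{\mathbf w})\le2U+24\ell/n$. Lemmas 2 and 3 now give
$$\mathcal R(\widehat{\mathbf w})\le\widetilde O\Big(\sqrt{Q(\Delta)/n}+\frac1{n\Delta}\Big).$$
Since $2\sqrt{Q(\Delta)/n}\le\Delta Q(\Delta)+1/(n\Delta)$, the binary case follows.

For $y\in\{1,2,3\}$, let $u=\Pr(y\ge2\mid\mathbf x)$ and $v=\Pr(y\le2\mid\mathbf x)$, with primes for $\mathbf x'$. Then $\rho=uv'-vu'$. Give each example a fair random bit as its new label. Keep the example if the bit is $1$ and $y\ge2$, or if the bit is $0$ and $y\le2$.

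An example is kept with conditional probability $(u+v)/2\in[1/2,1]$. The kept examples have regression function $\eta=u/(u+v)$, and
$$\rho=(u+v)(u'+v')(\eta-\eta').$$
The binary problem therefore satisfies Assumption 1. Its noise function at $t$ is at most $2Q(4t)$, and its regret is at least $\mathcal R/4$. At least $n/4$ examples are kept, except with probability $e^{-n/16}$. Apply the binary case with $\Delta/4$ and $\delta/2$. If $n=O(\log(2/\delta))$, the claimed bound is trivial. ∎

### 4.1. Proof of Lemma 1

Let $N$ be the initial size of $S$. While the current set is not round, delete an index whose diagonal entry is too large.

Put $\tilde{\mathbf x}_i=(\mathbf x_i,1)$ and $T=n(d+1)4^b$. Let $V=\sum_i\tilde{\mathbf x}_i\tilde{\mathbf x}_i^\top$, summed over the current set. This integer matrix has trace at most $T$, and the product of its nonzero eigenvalues is a positive integer. So each nonzero eigenvalue is at least $\lambda=T^{-(d+1)}$. The deleted index satisfies
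$$\tilde{\mathbf x}_i^\top(V+\lambda I)^{-1}\tilde{\mathbf x}_i\ge\tfrac12\tilde{\mathbf x}_i^\top V^+\tilde{\mathbf x}_i>\frac{\beta}{2N}.$$
Each deletion thus multiplies $\det(V+\lambda I)$ by at most $e^{-\beta/(2N)}$. The determinant stays between $\lambda^{d+1}$ and $(2T)^{d+1}$. The number of deletions is therefore at most $(2N/\beta)(d+1)(d+2)\ln(2T)\le N/2$. ∎

### 4.2. Proof of Lemma 2

We need one inequality for monotone links. Write $\operatorname{dev}(f)=\mathbb E|f-\mathbb Ef|$.

**Lemma 4.** *Under any distribution on the indices, $\operatorname{Cov}(s,\eta)\ge\frac14\operatorname{dev}(s)\operatorname{dev}(\eta)$.*

*Proof.* Let $\bar s=\mathbb Es$. By monotonicity, there is $c$ with $(s_i-\bar s)(\eta_i-c)\ge0$ for all $i$. Hence
$$\operatorname{Cov}(s,\eta)=\mathbb E[(s-\bar s)_+(\eta-c)_+]+\mathbb E[(\bar s-s)_+(c-\eta)_+].$$
In each product, the two factors are monotone in $s$ in the same direction. Chebyshev's association inequality bounds the sum below by $\frac12\operatorname{dev}(s)\,\mathbb E|\eta-c|$. Finally, $\operatorname{dev}(\eta)\le2\mathbb E|\eta-c|$. ∎

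**Concentration.** Condition on the features. For every possible proposal, test and pair of pieces, consider $\Gamma(C,C')$, $\Gamma(S,S')$ and
$$\mathbf g^\top\mathbf w_*=\sum_i\omega_i(s_i-\bar s_\omega)y_i,$$
where $\bar s_\omega$ is the $\omega$-weighted mean of $s$. These are at most $2^{\Lambda d}n^{11}$ linear forms in the labels, and their coefficients do not depend on the labels. By Hoeffding's inequality, with probability $1-\delta/3$, each differs from its mean by at most $\ell$ times the Euclidean norm of its coefficients. We work on this event. In particular, each $\Gamma$ is within $3\ell\varepsilon$ of its mean.

**The cut excludes $\mathbf w$.** Let $S,S'$ be the pieces chosen by Algorithm 3. Their distances from $\theta_0$ lie in $[r,2r]$ and $[r',2r']$ for some $r,r'\ge0$. Thus $G\ge r+r'$, and $|t_i-\theta|\in[G/2,3G/2]$ on both pieces. The $a_i$ sum to one on each piece, so
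$$\mathbf g^\top\mathbf w=\sum_i\omega_i(y_i-\bar y_\omega)(t_i-\theta)=G\Big(\sum_{S'}a_jy_j-\sum_Sa_iy_i\Big)\le0 .$$
The last step uses $\Gamma(S,S')>0$.

**The cut keeps $\mathbf w_*$.** Let $\pi$ be the equal mixture of the uniform distributions on $S$ and $S'$. The bounds above give
$$\tfrac49\pi_i\le\omega_i\le12\pi_i,\qquad W:=\sum_i\omega_i\le4.$$
Write $\varepsilon=\varepsilon(S,S')$. The mean of $\Gamma(S,S')$ exceeds $(A_0-3\ell)\varepsilon$ and is at most $3\operatorname{dev}_\pi(\eta)$. Hence $\operatorname{dev}_\pi(\eta)\ge A_0\varepsilon/4$.

Let $R=\max s-\min s$ on $S\cup S'$. Since $\eta$ is not constant there and $s$ is integral, $R\ge1$. Some index has $|s_i-\mathbb E_\pi s|\ge R/2$. Applying (2) to its piece gives $\operatorname{dev}_\pi(s)\ge R/(4\beta)$.

Every product $(\eta_i-\eta_j)(s_i-s_j)$ is nonnegative. By Lemma 4, the mean of $\mathbf g^\top\mathbf w_*$ is therefore
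$$\frac1{2W}\sum_{i,j}\omega_i\omega_j(\eta_i-\eta_j)(s_i-s_j)\ge\frac4{81}\operatorname{Cov}_\pi(s,\eta)\ge\frac{A_0R\varepsilon}{1296\beta}\ge15\ell R\varepsilon .$$
Its coefficients have norm at most $9R\varepsilon$. So $\mathbf g^\top\mathbf w_*\ge6\ell R\varepsilon\ge1/n$.

Since $\|\mathbf g\|_\infty\le2^{b+2}$, the cut is positive on the ball of radius $r_0$ about $\mathbf w_*$. The ellipsoid method can receive fewer than $\Lambda$ such cuts. The algorithm therefore returns at line 3.

**The final forest.** For a node $C$, the vector $s-\bar s(C)$ is fixed by $H^C$. Under the uniform distribution on $C$, this gives
$$\operatorname{Cov}(s,\eta)\le\operatorname{dev}(s)\max_{k\in C}|(H^C\eta)_k-\bar\eta(C)|.$$
By Lemma 4, the maximum is at least $D(C)/4$. This also holds when $\operatorname{dev}(s)=0$, because then $D(C)=0$.

The tilted means of $\eta$ are $\bar\eta(C)\pm((H^C\eta)_k-\bar\eta(C))/(4\beta)$. One of them is therefore at least $\bar\eta(C)+D(C)/(16\beta)$. The test for that tilt passes, so
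$$\bar\eta(C)+\frac{D(C)}{16\beta}-\bar\eta(C')\le(A_1+3\ell)\,\varepsilon(C,C')\le e(C)+e(C').\qquad∎$$

### 4.3. Proof of Lemma 3

Call a node $C$ *active* if $D(C)>128\beta e(C)$. Say that it *straddles* $c$ if it contains indices $i,j$ with $\eta_i\le c<\eta_j$.

**Lemma 5.** *Under (4), for every $c$, a chain of nodes contains at most $2^{16}\beta^3\Lambda L$ active nodes that straddle $c$.*

*Proof.* For each such node, the interval $[\min_Cs,\max_Cs]$ contains the common point $\min\{s_j:\eta_j>c\}$. Its length $R(C)$ lies in $[1,2^\Lambda)$. Also $D(C)\in(2^{-L},1)$.

Divide the nodes into at most $\Lambda L$ classes, each with $R(C)\in[R_0,2R_0)$ and $D(C)\in[D_0,2D_0)$. Fix one class and list it in the order $\prec$. Its nodes have $e(C)<D_0/(64\beta)$. By (4), the mean $\bar\eta$ increases by at least $D_0/(32\beta)$ from each node to the next.

Take two nodes $C\prec C'$ that are $J=2^{12}\beta^2$ steps apart. Draw $i\in C$ and $j\in C'$ independently and uniformly. If $s_j\le s_i$, then $\eta_j\le\eta_i$, and hence
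$$|\eta_i-\bar\eta(C)|+|\eta_j-\bar\eta(C')|\ge JD_0/(32\beta).$$
By Markov's inequality, this has probability at most $128\beta/J$.

We always have $|s_i-s_j|<4R_0$. Applying (2) on $C$ for each fixed $j$ gives $\mathbb E|s_i-s_j|\ge R_0/(2\beta)$. Therefore
$$\bar s(C')-\bar s(C)=\mathbb E|s_i-s_j|-2\,\mathbb E(s_i-s_j)_+\ge\frac{R_0}{2\beta}-\frac{1024\beta R_0}{J}=\frac{R_0}{4\beta}.$$
All the means $\bar s$ in the class are at distance less than $2R_0$ from the common point. So there are fewer than $16\beta$ successive jumps of $J$ steps. The class thus has at most $16\beta J=2^{16}\beta^3$ nodes. ∎

**The cost of a threshold.** Number the sample in the order $\prec$ and fix $q\in\{1,\dots,n-1\}$. Call the first $q$ indices *left* and the others *right*. By (4), there is a number $c$ such that
$$\bar\eta(C)-e(C)\le c\le\bar\eta(C')+e(C')\tag{5}$$
for every entirely left node $C$ and every entirely right node $C'$. Define
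$$\operatorname{cost}(S)=\sum_{i\in S,\ i\le q}(\eta_i-c)_++\sum_{j\in S,\ j>q}(c-\eta_j)_+ .$$

Call a node *open* if it has indices on both sides, or if it is active and straddles $c$. Call it *closed* otherwise. A chain contains at most one node with indices on both sides. By Lemma 5, each call of Split in the forest produces at most $\Omega$ open nodes.

**Closed nodes.** Consider a closed left node $C$. Right nodes are treated symmetrically.

If $C$ is active, then its values $\eta_i$ are either all at most $c$ or all above $c$. The second case would give $\bar\eta(C)-c\ge D(C)/2>e(C)$, contrary to (5). So a closed active node has cost zero.

If $C$ is not active, then (5) gives
$$\operatorname{cost}(C)\le|C|\big(D(C)+e(C)\big)\le A_2\sqrt{|C|},\qquad A_2:=258\beta A_1 .$$

**All nodes.** We show by induction on $|C|$ that
$$\operatorname{cost}(C)\le6KA_2\sqrt{|C|}.\tag{6}$$
Singletons are closed, so they satisfy (6). If $1<|C|\le K$, all children are singletons and the cost is at most $KA_2$.

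If $|C|>K$, there are at most $2K+L\le3K$ children, each of size at most $2|C|/K$. At most $\Omega$ of them are open. Since $K=8\Omega^2$,
$$\operatorname{cost}(C)\le3KA_2\sqrt{|C|}+\Omega\cdot6KA_2\sqrt{2|C|/K}=6KA_2\sqrt{|C|}.$$

**The roots.** Put $m_0=4k+3(1024\beta A_1/\Delta)^2$. In a node with $|C|\ge m_0/2$, at least half of the ordered pairs satisfy $|\eta_i-\eta_j|>\Delta$. Hence $D(C)\ge\Delta/4>128\beta e(C)$, and the node is active.

Suppose $m_0\le n$. Use the roots whose block size is the power of two in $[m_0,2m_0)$. All but $L$ of them are active, and at most $\Omega$ are open. So at most $\Omega+L$ have nonzero cost. If $m_0>n$, use block size $2^L$, which gives at most $L$ roots. In both cases, (6) yields
$$\operatorname{cost}([n])\le6(\Omega+L)KA_2\sqrt{2m_0}=\widetilde O(\sqrt k+1/\Delta).$$

**Summing over thresholds.** Let $\eta_{(1)}\le\dots\le\eta_{(n)}$ be the sorted values. The first $q$ indices can be turned into the indices of the $q$ smallest values by exchanging equally many left and right indices. Subtracting $c$ from each exchanged value shows that
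$$\sum_{i\le q}(\eta_i-\eta_{(i)})\le\operatorname{cost}([n]).$$
Finally,
$$\sum_{i<j}(\eta_i-\eta_j)_+=\sum_{i<j}\big(\eta_i-\min(\eta_i,\eta_j)\big)=\sum_i(n-i)(\eta_i-\eta_{(i)})=\sum_{q=1}^{n-1}\sum_{i\le q}(\eta_i-\eta_{(i)}).$$
Summing the cost bound over $q$ proves the lemma. ∎

### 4.4. Proof of Proposition 1

For each $\mathbf w$, consider the symmetric kernel
$$\tfrac12(y-y')\big[\operatorname{sign}(\mathbf w_*^\top(\mathbf x-\mathbf x'))-\operatorname{sign}(\mathbf w^\top(\mathbf x-\mathbf x'))\big].$$
Its mean is $\mathcal R(\mathbf w)$. Its U-statistic is nonpositive when $\mathbf w$ maximizes the empirical AUC.

Let $r(\mathbf x)$ be the regret conditional on $\mathbf x$. For $t\in[1/n,1]$, the two signs differ with conditional probability at most $Bt+2r(\mathbf x)/t$. Taking $t=\max(1/n,\sqrt{r(\mathbf x)/B})$ bounds this by $B/n+3\sqrt{Br(\mathbf x)}$. So the conditional mean of the kernel given one example has variance
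$$\sigma^2\le2B^2/n^2+18B\,\mathcal R(\mathbf w).$$

By Arcones (1995), a U-statistic of order two with kernel in $[-1,1]$ is within $O(\sigma\sqrt{u/n}+u/n)$ of its mean with probability $1-4e^{-u}$. There are $2^{O(d^2b)}$ distinct kernels, one for each sign pattern of $\mathbf w$ on the feature differences. Taking $u=O(d^2b+\log(1/\delta))$ and solving for $\mathcal R(\mathbf w)$ gives $\mathcal R(\mathbf w)=O(Bu/n)$. ∎

## 5. Lower Bounds

Let $r$ be the exponent in the relevant part of Theorem 2. Suppose an algorithm attains $r+\gamma$ for some $\gamma\in(0,1]$. We use it to solve Massart instances with arbitrarily small constant error, which contradicts Assumption 2. By slightly increasing $\alpha$ and decreasing $\gamma$ if necessary, we may take both to be rational.

Append a constant coordinate to $\mathbf z$, so that $f(\mathbf z)=\operatorname{sign}(\mathbf v^\top\mathbf z)$ with $\mathbf v^\top\mathbf z\ne0$ on the support. For a large constant $A'$, set
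$$n=(2db)^{A'},\qquad\kappa=\gamma/2,\qquad N=\lceil n^{(1+\kappa)/(2+\alpha)}\rceil,\qquad M=\lceil N^\alpha\rceil .$$
Then $M\le N$, $M=O(\sqrt n)$, and
$$\frac n{MN^2}\le n^{-\kappa},\qquad MN=O\big(n^{\frac{1+\alpha}{2+\alpha}+\frac\gamma3}\big),\qquad M=O\big(n^{\frac\alpha{2+\alpha}+\frac\gamma3}\big).\tag{7}$$

Our ranking instances have dimension at most $d+3$ and $b+\lceil\log_2n\rceil$ bits. For large $A'$, the assumed guarantee is therefore $\mathbb E\mathcal R(h)\le n^{-r-\gamma/2}$. Every $o(1)$ term below tends to zero with $n$, uniformly over Massart instances, and can be made arbitrarily small by increasing $A'$.

### 5.1. Proof of Theorem 2(a)

We place one Massart example in each of $M$ cells. Ranking the two halves of a cell correctly then amounts to recovering the clean label of its example.

**The distributions.** Given $\mathbf z_1,\dots,\mathbf z_M$ and $u_1,\dots,u_M\in[-1,1]$, draw $k\in[M]$, $\varsigma\in\{\pm1\}$ and $j\in[n]$ uniformly. With $\Delta=1/(12N)$, set
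$$\mathbf x=(k,\varsigma\mathbf z_k,j),\qquad\eta(\mathbf x)=\frac13+\frac k{3M}+\Delta\Big(\varsigma u_k+\frac j{2n}\Big)\in\Big[\frac14,\frac45\Big].$$
Call $(u_k)$ *valid* if $f(\mathbf z_k)u_k\in[1/2,1]$ for every $k$.

Within a cell, $\eta$ varies by at most $5\Delta/2$, which is less than the spacing $1/(3M)$ between cells. For valid $(u_k)$, the function $\eta$ increases in the lexicographic order of $(k,\varsigma\mathbf v^\top\mathbf z_k,j)$. A linear scorer realizes this order, so Assumption 1 holds.

An interval of length $2t$ meets the values of at most $6Mt+2$ cells. For $t\ge1/n$, it contains at most a fraction $\min(1,60Nt)$ of each cell. Hence
$$Q(t)\le6t+\frac2M(60Nt)^\alpha\le126\,t^\alpha ,$$
and (1) holds.

Given a scorer $h$, predict $f(\mathbf z_k)$ by comparing $h(k,\mathbf z_k,j)$ with $h(k,-\mathbf z_k,j')$. Here $j,j'$ are independent and uniform, and ties are broken at random. Let $\mathrm{err}_k$ be the error probability. For valid $(u_k)$, the two halves of a cell differ in $\eta$ by at least $\Delta/2$. So $\mathcal R(h)\ge\frac{\Delta}{4M^2}\sum_k\mathrm{err}_k$, that is,
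$$\frac1M\sum_k\mathrm{err}_k\le48MN\,\mathcal R(h).\tag{8}$$
By (7), the right side has expectation $o(1)$.

**The reduction.** Let $J=\lceil2/\kappa\rceil$, and let $\mathcal G$ consist of $J+1$ equally spaced points in $[1/2,1]$. Put the fresh point in a uniformly random cell $k_*$ and set $u_{k_*}=0$. For each other cell, draw a Massart example $(\mathbf z_k,\xi_k)$ and set $u_k=\xi_kU_k$, with $U_k$ uniform on $\mathcal G$.

Generate $n$ ranking examples, run the algorithm, and predict in cell $k_*$. This takes time $\mathrm{poly}(d,b)$. The resulting $(u_k)$ is not valid, because $u_{k_*}=0$ and some $\xi_k$ are flipped. We show that the sample is nevertheless close in total variation to a sample from a mixture of valid distributions.

**Matching moments.** Condition on the $\mathbf z_k$, and let $\zeta_k\le\zeta$ be the flip probability at $\mathbf z_k$. Let $(\lambda_g)_{g\in\mathcal G}$ be the Lagrange basis polynomials of $\mathcal G$. With $U$ uniform on $\mathcal G$, define
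$$\nu_k(g)=\frac{1-\zeta_k}{J+1}+\zeta_k\,\mathbb E\lambda_g(-U).$$
These numbers sum to one. They are nonnegative once $\zeta$ is below a constant depending only on $J$, and we fix such a $\zeta$.

For $k\ne k_*$, we have $\nu_k(g)=\mathbb E\lambda_g(f(\mathbf z_k)u_k)$. By interpolation, $\nu_k$ and the law of $f(\mathbf z_k)u_k$ have the same moments up to order $J$.

In the *ideal experiment*, we draw $f(\mathbf z_k)u_k\sim\nu_k$ independently in every cell, including $k_*$. Then $(u_k)$ is valid, and $k_*$ is independent of the distribution and of the sample. By (8), the prediction error in the ideal experiment is $o(1)$.

**Comparing the experiments.** Condition also on $k_*$ and on the $n$ feature vectors. These have the same law in both experiments. With probability $1-o(1)$, every cell contains at most $2n/M$ examples. The label vectors of different cells are conditionally independent.

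Fix a cell with $T\le2n/M$ examples. Let $P_0$ be the law of its labels when $u_k=0$, and let $p_i$ be their means under $P_0$. The likelihood ratio for $u_k=u$ is
$$\prod_{i=1}^T(1+u\Delta\chi_i)=\sum_{a=0}^Tu^a\Delta^aE_a,\qquad\chi_i=\frac{\varsigma_i(y_i-p_i)}{p_i(1-p_i)},$$
where $E_a$ is the elementary symmetric polynomial of degree $a$ in the $\chi_i$.

Under $P_0$, the $\chi_i$ are independent and centered, with variance at most $7$. So the $E_a$ are orthogonal, and $\mathbb EE_a^2\le(7T)^a/a!$. By (7), $7T\Delta^2\le n^{-\kappa}$.

Suppose two laws of $u$ on $[-1,1]$ share their moments up to order $J'$. By Cauchy–Schwarz, the corresponding mixtures of label distributions are at total variation distance at most
$$\Big(\sum_{a>J'}\frac{(7T\Delta^2)^a}{a!}\Big)^{1/2}\le2n^{-\kappa(J'+1)/2}.$$
Use $J'=0$ in cell $k_*$ and $J'=J$ in the other cells. The distances sum to at most $2n^{-\kappa/2}+2M/n=o(1)$. The reduction therefore errs with probability $o(1)$. ∎

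### 5.2. Proof of Theorem 2(b)

Write a distribution on $\{1,2,3,4\}$ as
$$P(u,\sigma,\tau)=\tfrac14(1,1,1,1)+u(-1,1,-1,1)+\sigma(1,-1,-1,1)+\tau(1,-3,3,-1).$$
For independent labels with laws $P(u,\sigma,\tau)$ and $P(u',\sigma',\tau')$, direct expansion gives
$$\mathbb E\operatorname{sign}(y-y')=u-u'+4(\sigma\tau'-\tau\sigma').\tag{9}$$
So $\sigma$ has no effect on comparisons among points with $\tau=0$. We store the Massart label in $\sigma$.

**The distribution.** Draw $j\in[n]$ uniformly. Let $\mathbf w_*$ order the points $(\mathbf z,j)$ lexicographically by $(\mathbf v^\top\mathbf z,j)$. There are two groups of examples.

- With probability $1/(2M)$, let $\mathbf x=(\mathbf z,j)$, with $\mathbf z$ drawn from the Massart instance. Its label has law $P\big(F(\mathbf x)/(200N),\ \mathbb E[\xi\mid\mathbf z]/8,\ 0\big)$. Here $F(\mathbf x)$ is the probability that another point of this group has $\mathbf w_*$-score at most that of $\mathbf x$.
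- Otherwise let $\mathbf x=(\mathbf 0,j)$. Its label has law $P(j/(200n),0,1/16)$.

Take $\zeta\le1/4$. Within either group, (9) gives $\rho=u-u'$. For a point of the first group against a point of the second,
$$\rho=u-u'+\mathbb E[\xi\mid\mathbf z]/32 .$$
This has sign $f(\mathbf z)$ and absolute value at least $1/64-1/200>1/100$. So Assumption 1 holds.

Let $1/n\le t<1/100$. Only pairs in the same group can have $|\rho|\le t$, and within a group each score has probability at most $1/n$. Thus
$$Q(t)\le\max\Big(401t,\ \frac{\min(1,401Nt)}{2M}\Big)\le401\,t^\alpha .$$
For $t\ge1/100$, condition (1) is trivial.

Predict $f(\mathbf z)$ by comparing $h(\mathbf z,j)$ with $h(\mathbf 0,j')$, for uniform $j,j'$ and with random tie-breaking. Pairs from different groups have probability at least $1/(2M)$. The prediction error is therefore at most $200M\mathcal R(h)$, which has expectation $o(1)$ by (7).

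**The reduction.** The second group can be sampled directly. For the first, draw a Massart example $(\mathbf z,\xi)$ and a label from $P(0,\xi/8,0)$. Given $\mathbf x$, this label has law $P(0,\mathbb E[\xi\mid\mathbf z]/8,0)$, whose entries are at least $1/8$.

The target law differs from this one only through $u\le1/(200N)$. Its $\chi^2$-divergence from the simulated law is at most $32u^2\le N^{-2}$. The Kullback–Leibler divergence between the full samples is then at most $n/(MN^2)\le n^{-\kappa}$. By Pinsker's inequality, the prediction error on the simulated sample is still $o(1)$. ∎

## 6. Conclusion

For features of bounded precision and a Bayes-optimal linear scorer, the true AUC can be maximized in polynomial time at rate $\widetilde O(n^{-(1+\alpha)/(2+\alpha)})$ under noise exponent $\alpha\in[0,1]$. Assuming Massart hardness, this exponent is optimal, so the $1/n$ rate known for the square surrogate is out of reach for the AUC itself in this setting. The same rate holds for three label values, and under that assumption it fails for four. It remains open whether the rate can be attained in one pass with small memory, and how far the dependence on $d$ and $b$ can be reduced.
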